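\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\HD}{D_{\mathrm{H}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[TVD between affine images of product distributions]{Matching upper and lower bounds on TVD between affine images of product distributions in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine, up to factors independent of the dimension, the total variation distance (TVD) between two invertible affine images of product distributions on $\R^n$. After a change of variables these are the laws of $X$ and $AY+b$, where $X$ and $Y$ have independent components. We prove that, once the components of $Y$ are suitably labelled,
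\[
\TV(X,AY+b)\asymp \TV\big((X,Y'),\,(DY+NY'+b,\,Y')\big),
\]
where $D$ and $N$ are the diagonal and off-diagonal parts of $A$ and $Y'$ is an independent copy of $Y$. Given $Y'$, both laws on the right are products, so their distance reduces to one-dimensional integrals. Each component may be standard normal or have any density from a fixed $L^1$-compact set of non-Gaussian densities. No moments, smoothness or symmetry are assumed. The same result holds for the Hellinger distance. We then derive closed formulas for Student and Gamma components. The first is governed by the columns of $N$ and the second by its rows.
\end{abstract}

\maketitle

\section{Introduction}

A standard way to build a dependent random vector is to apply an affine map to a vector with independent components. Such laws appear (a)~in independent component analysis, (b)~in linear time series and structural equation models with non-Gaussian noise, and (c)~as skewed or heavy-tailed substitutes for the normal law. The total variation distance (TVD) between two of them gives the error of the best test between them, and the largest error in a probability caused by using one in place of the other. It is defined by an $n$-dimensional integral, so one wants bounds whose quality does not deteriorate with $n$.
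\smallskip

Two cases are well understood. For normal laws the TVD is known up to absolute constants from the work of Devroye, Mehrabian and Reddad~\cite{DMR}; see also~\cite{BU,AAL}. For product laws this was achieved recently by Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ}, and independently for Bernoulli products by Smirnov~\cite{Smirnov}. Our starting point is the paper of Ievlev and Shashkov~\cite{IS}, who bound the TVD in two non-Gaussian settings: elliptical laws with arbitrary scatter matrices, and Gamma laws with independent components. In the first, rotation invariance makes the matrix diagonal~\cite[Lemma~1]{IS}. In the second there is no matrix. We ask what happens when a matrix and non-Gaussian independent components are both present. Then no diagonalization is possible, and the spectrum does not determine the distance.
\smallskip

The Darmois--Skitovich theorem tells when this distance vanishes~\cite{KLR,Comon}. Related quantitative results concern the stability of Bernstein's theorem, with constants depending on the dimension~\cite{MK}, nearly Gaussian components~\cite{SMF}, and estimation of the matrix under moment and kurtosis conditions~\cite{AY}. In infinite dimension, translations of product measures were studied by Shepp~\cite{Shepp} and linear transformations of quasi-invariant measures by Shimomura~\cite{Shimomura}. We know of no two-sided dimension-free estimate in the literature for general components and matrices.
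\smallskip

In this paper we obtain such an estimate (Theorem~\ref{thm:main}). It is a decoupling principle: in the off-diagonal part of $AY$ one may replace $Y$ by an independent copy \emph{and reveal that copy to the observer}, and the distance changes only by a bounded factor. The densities may be unbounded or nowhere continuous, may have arbitrary supports, and need not have any moment. The normal and product cases are both covered, and the results of~\cite{DMR,AKVZ} are used in the proof. Theorem~\ref{thm:hell} is the Hellinger version. Theorems~\ref{thm:student} and~\ref{thm:gamma} give closed formulas for Student and Gamma components. They show that the Frobenius norm, which settles the normal case, can underestimate the distance by any power of $n$. Our constants come partly from compactness and are not explicit.
\smallskip

Several ideas are borrowed. Random splitting of the index set comes from the decoupling theory of $U$-statistics~\cite{PG}. Proposition~\ref{prop:level}(a) is a total variation analogue of the bounds by Hellinger processes~\cite{JS}. Linearization of product densities is used in~\cite{AKVZ}. The shears in Section~\ref{sec:upper} imitate Whitehead's lemma~\cite{Milnor}, the tests in Section~\ref{sec:columns} are bounded versions of the estimating functions of~\cite{AC}, and the colouring in Section~\ref{sec:rows} is from~\cite{KOSZW}.
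\bigskip

\textbf{Brief organization of the paper.} Section~\ref{sec:elem} collects bounds for product laws and their random shifts. Section~\ref{sec:main} contains the decoupling theorems, and Section~\ref{sec:examples} treats Student and Gamma components. The longer proofs are in the Appendix.
\bigskip

\textbf{Notation.}
\begin{itemize}
\item $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ and $\HD^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. Random vectors stand for their laws, and ``$\delta$-close'' refers to $\TV$.
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. The vectors $r(K)$ and $c(K)$ list the Euclidean norms of the rows and of the columns of $K$.
\item For $S\subset\{1,\dots,n\}$ we always write $T=S^c$. The coordinate projection is $P_S$, and $K_{ST}$ is a block of $K$. Vectors indexed by $S$ are extended by zeros.
\item $Y'$ is an independent copy of $Y$, and $G$ is a standard normal vector independent of everything else.
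\item A random vector is \emph{tame} if its components are independent and their densities are translates of members of a fixed compact subset of $L^1(\R)$. Passing to $Y-Y'$, or multiplying components by factors bounded away from $0$ and $\infty$, preserves tameness.
\item The constants in $\lesssim$ and $\asymp$, and the meaning of ``small'', depend only on the compact sets involved. They never depend on $n$.
\end{itemize}

\section{Elementary bounds on TVD between product distributions}\label{sec:elem}

For densities $p,q$ on $\R$ and $0<t\le1$ put
\[
k_t(p,q)=\int(p+q)\Big(1\wedge\frac{(p-q)^2}{t^2(p+q)^2}\Big),\qquad
h_t(p,q)^2=t\int_0^{1/t}\big\|p^{1/2+\mathrm is}-q^{1/2+\mathrm is}\big\|_{L^2}^2\,ds .
\]
At a point where $x=\ln(p/q)\ge0$, the $s$-average in $h_t^2$ equals $(\sqrt p-\sqrt q)^2+2\sqrt{pq}\,(1-\frac{\sin(x/t)}{x/t})$. Both this and the integrand of $k_t$ are of order $p\,(1\wedge x^2/t^2)$. Hence $k_t\asymp h_t^2$. The advantage of $h_t$ is that it is a metric.

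\begin{proposition}\label{prop:level}
The following bounds hold with absolute constants.
\begin{enumerate}[(a)]
\item If $\mu,\nu$ on $\R^n$ have successive conditional densities $p_i=p_i(\cdot\mid x_{<i})$ and $q_i=q_i(\cdot\mid x_{<i})$, then
\[
\TV(\mu,\nu)\lesssim\E_\mu\int_0^1 1\wedge\sum_i k_t(p_i,q_i)\,dt .
\]
\item If $\mu$ and $\nu$ are products, the two sides are of the same order.
\end{enumerate}
\end{proposition}

Part (b) is a reformulation of~\cite[Theorem~1.1]{AKVZ}. We shall also need the error of the linear approximation to a product.

\begin{lemma}\label{lem:lin}
Let $F(z)=\bigotimes_i((1-z)p_i+zq_i)$ for $z\in[0,1]$, and let $\Lambda=\|F'(0)\|_{L^1}$. Then
\[
\|F(1)-F(0)-F'(0)\|_{L^1}\lesssim\Lambda^2,\qquad \|F(1)-F(0)\|_{L^1}\gtrsim1\wedge\Lambda .
\]
\end{lemma}

\begin{proof}
Let $F_S$ be the product over $S$. For a uniformly random set $S$ we have $F''=4\E_S[F_S'\otimes F_T']$, and $F'_S,F'_T$ are marginals of $F'$. Hence $\|F''\|_{L^1}\le4\|F'\|_{L^1}^2$. For $z\le1/(8\Lambda)$ this gives $\|F'(z)\|_{L^1}\le2\Lambda$ and
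\[
\|F(z)-F(0)-zF'(0)\|_{L^1}\le8\Lambda^2z^2 .
\]
This proves the first claim for $\Lambda\le1/8$; otherwise use the bound $2+\Lambda$. For $z=1\wedge(16\Lambda)^{-1}$ we get $\|F(z)-F(0)\|_{L^1}\ge z\Lambda/2$. Finally, $F(z)$ is a mixture of the densities $F_S(1)\otimes F_T(0)$, and none of them is farther from $F(0)$ than $F(1)$ is.
\end{proof}

Let $Y$ have independent components with densities $f_i$. For $v\in\R^n$ and $r\in[0,\infty)^n$ define
\[
\tau(v)=\tau_Y(v)=\TV(Y,Y+v),\qquad R(r)=R_Y(r)=\sup\{\tau(v):|v_i|\le r_i\text{ for all }i\}.
\]
Both functions are subadditive. So are the even continuous functions $h_{i,t}(u)=h_t(f_i,f_i(\cdot-u))$ and $[v]_t=(\sum_ih_{i,t}(v_i)^2)^{1/2}$. By Proposition~\ref{prop:level},
\begin{equation}\label{eq:tau}
\tau(v)\asymp\int_0^1 1\wedge[v]_t^2\,dt .
\end{equation}
For a standard normal vector, $\tau(v)\asymp1\wedge|v|$. The next two lemmas contain what we need from tameness. We write $\lfloor Y\rfloor$ for the vector of integer parts.

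\begin{lemma}\label{lem:smooth}
There is a nondecreasing function $\omega\le1$ with $\omega(0+)=0$ such that for all tame $Y$, all unit vectors $a$ and all $u\in\R$,
\[
\TV\big((\ip aY,\lfloor Y\rfloor),\,(\ip aY+u,\lfloor Y\rfloor)\big)\le\omega(|u|).
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $X$ be tame and symmetric, $|\theta|\le1$ and $t\ge0$. With $\tanh$ acting coordinatewise,
\[
\E\tanh\ip{\theta}{\tanh(X+t\theta)}\gtrsim|\theta|\,(1\wedge t|\theta|).
\]
Consequently $\tau_Y(v)\ge\tau_{Y-Y'}(v)\gtrsim1\wedge|v|$ for every tame $Y$.
\end{lemma}

\begin{proof}
The left side vanishes at $t=0$. Its derivative is $\E[V/\cosh^2W]\ge0$, where $W$ is the inner product and $V=\sum_i\theta_i^2/\cosh^2(X_i+t\theta_i)\le|\theta|^2$. If $t|\theta|\le1$, then $\E W^2\le4$, and $\E V\ge c|\theta|^2$ by tightness. The derivative is then at least $(c-4/M^2)|\theta|^2/\cosh^2M$ for every $M>0$.
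\end{proof}

We now pass to random shifts. Their coordinates may be strongly dependent.

\begin{lemma}\label{lem:shift}
Let $Y$ be tame.
\begin{enumerate}[(a)]
\item For every tame $Z$, matrix $K$ and vector $m$,
\[
R(r(K))\lesssim\E\tau(KZ-m).
\]
In particular, taking $Y$ normal, $1\wedge\|K\|_F\lesssim\E(1\wedge|KZ-m|)$.
\item If $\E V_i^2\le r_i^2$ for all $i$, then $\E\tau(V)\lesssim R(r)$.
\item Let $K$ be an $S\times T$ matrix, $r=r(K)$, $\eta\le1$ and $|u_i|\le\eta r_i$ for $i\in S$. Then
\[
\TV(Y_S+KY_T,\;Y_S+KY_T+u)\lesssim R(r)^2+\omega(\eta)^{1/4}R(r).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $Y$ be tame and let $N$ have zero diagonal.
\begin{enumerate}[(a)]
\item For every $y$ we have $\tau(Ny)\lesssim\E_S\,\tau(P_SNP_Ty)$, where $S$ is uniformly random. In particular, the same holds with $1\wedge|\cdot|$ in place of $\tau$.
\item Let $L$ be the lower triangular part of $N$. For every $m$ there is a vector $\ell$ with $\E\tau(LY-\ell)\lesssim\E\tau(NY-m)$.
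\end{enumerate}
\end{lemma}

\section{A product distribution against an affine image of another}\label{sec:main}

Fix a compact set $\mathcal F\subset L^1(\R)$ of probability densities, none of them Gaussian. Any finite set of non-Gaussian densities qualifies. An \emph{$\mathcal F$-vector} has independent components, each of which is standard normal or has a density in $\mathcal F$. Since
\[
\TV(A_1X+b_1,A_2Y+b_2)=\TV(X,AY+b),\qquad A=A_1^{-1}A_2,\quad b=A_1^{-1}(b_2-b_1),
\]
it is enough to compare $X$ with $AY+b$. Write $A=D+N$, where $D$ is diagonal and $N$ has zero diagonal, and define the \emph{decoupled distance}
\begin{equation}\label{eq:dec}
\Delta=\TV\big((X,Y'),(DY+NY'+b,Y')\big)=\int\TV(X,DY+Ny+b)\,\PP\{Y\in dy\}.
\end{equation}
Here $Y'$ is independent of $X$ and $Y$. If $f_i$ and $g_i$ are the densities of $X_i$ and $D_{ii}Y_i+b_i$, then Proposition~\ref{prop:level} gives
\[
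\Delta\asymp\E\int_0^11\wedge\sum_ik_t\big(f_i,\,g_i(\cdot-(NY)_i)\big)\,dt .
\]
If some $D_{ii}$ vanishes, then $\Delta=1$.

A \emph{relabelling} replaces $(A,Y)$ by $(AO^\top,OY)$, where $O$ is an orthogonal transformation of the normal components of $Y$ followed by a permutation of all components. It leaves $AY$ unchanged, but it may change $\Delta$.

\subsection{Total variation distance}

We need three propositions. The first gives the upper bound.

\begin{proposition}\label{prop:upper}
If $Y$ is tame and $N$ has zero diagonal, then for every $m$
\[
\TV(Y+NY,\,Y+m)\lesssim\E\tau_Y(NY-m).
\]
\end{proposition}

The second accounts for the tails of the components. It is the only place where we use that $\mathcal F$ contains no Gaussian density.

\begin{proposition}\label{prop:columns}
Let $X,Y$ be $\mathcal F$-vectors, let $A$ be invertible, and let $\delta=\TV(X,AY+b)$ be small. After a relabelling, $|D_{ii}|\asymp1$ for all $i$ and $\E(1\wedge|N(Y-Y')|)\lesssim\delta$.
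\end{proposition}

The third accounts for the roughness of the densities. It replaces $1\wedge|v|$ by $\tau(v)$, which can be much larger.

\begin{proposition}\label{prop:rows}
Let $X,Y$ be tame and let $N$ have zero diagonal. If $\TV(X,Y+NY)\le\delta$ and $\E(1\wedge|N(Y-Y')|)\le\delta$, then $\E\tau_Y(N(Y-Y'))\lesssim\delta$.
\end{proposition}

\begin{theorem}\label{thm:main}
There is $C=C(\mathcal F)$ such that for all $n$, all $\mathcal F$-vectors $X,Y$ in $\R^n$, all invertible $A$ and all $b$,
\[
C^{-1}\inf\Delta\le\TV(X,AY+b)\le C\inf\Delta,
\]
where the infimum is over relabellings.
\end{theorem}

\begin{proof}
For the upper bound fix a relabelling. We may assume that $\Delta$ is small. By~\eqref{eq:dec} there is $m$ with $\TV(X,DY+m+b)\le\Delta$. Lemmas~\ref{lem:smooth} and~\ref{lem:test} give
\[
1\lesssim\TV(X_i,X_i+1)\le2\Delta+\omega(1/|D_{ii}|),\qquad 1\lesssim\TV(Y_i,Y_i+1)\le2\Delta+\omega(|D_{ii}|).
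\]
Hence $|D_{ii}|\asymp1$ and $DY$ is tame. By the triangle inequality, $\E\tau_{DY}(NY-m)\le2\Delta$. Proposition~\ref{prop:upper}, applied to $DY$ and $ND^{-1}$, gives $\TV(AY,DY+m)\lesssim\Delta$. The upper bound follows.

For the lower bound we may assume that $\delta=\TV(X,AY+b)$ is small. Relabel as in Proposition~\ref{prop:columns} and apply Proposition~\ref{prop:rows} to $X-b$, $DY$ and $ND^{-1}$. Fixing a suitable value of $Y'$, we obtain $m$ with $\E\tau_{DY}(NY-m)\lesssim\delta$. Proposition~\ref{prop:upper} now gives $\TV(X,DY+m+b)\lesssim\delta$. Therefore
\[
\Delta\le\TV(X,DY+m+b)+\E\tau_{DY}(NY-m)\lesssim\delta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:recipe}
No search over relabellings is needed. When the distance is small, the proof of Proposition~\ref{prop:columns} moves the entry of largest modulus in each non-Gaussian column to the diagonal, and makes the block of $A$ between the normal components symmetric and positive definite.
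\end{remark}

\begin{remark}
The set $\mathcal F$ cannot be allowed to accumulate at a Gaussian density. Let $n=2$, let $A$ be the rotation by $\pi/4$, $b=0$, and let all components have one non-Gaussian density which tends to the standard normal one. Then the distance tends to zero and $\inf\Delta$ does not.
\end{remark}

With finite variances, the expectation in~\eqref{eq:dec} disappears.

\begin{corollary}\label{cor:var}
If the members of $\mathcal F$ have uniformly bounded variances, then
\[
\Delta\asymp\TV(X,\,DY+N\E Y+b)+R_X(r(N)).
\]
\end{corollary}

\begin{proof}
The first term on the right differs from $\Delta$ by at most $\E\tau_X(N(Y-\E Y))$, which is $\lesssim R_X(r(N))$ by Lemma~\ref{lem:shift}(b). By Lemma~\ref{lem:shift}(a), $R_X(r(N))\lesssim\E\tau_X(N(Y-Y'))\le2\Delta$.
\end{proof}

This covers all invertible affine images of the two Gamma vectors in~\cite[Section~4]{IS}, provided their shape parameters stay in a compact subset of $(0,\infty)$. The rates are absorbed into the matrix.

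\subsection{Hellinger distance}

Let $\Delta_{\mathrm H}$ be the Hellinger distance between the two pairs in~\eqref{eq:dec}. For invertible $D$,
\[
\Delta_{\mathrm H}^2=1-\E\prod_i\int\sqrt{f_i(x)\,g_i(x-(NY)_i)}\,dx .
\]

\begin{theorem}\label{thm:hell}
Under the assumptions of Theorem~\ref{thm:main}, $\HD(X,AY+b)\asymp\inf\Delta_{\mathrm H}$.
\end{theorem}

\begin{proof}
Let $h=\HD(X,AY+b)$. The case $h=0$ follows from Theorem~\ref{thm:main}. Otherwise we apply that theorem to $k$ independent copies and use
\[
1-e^{-k\HD^2(\mu,\nu)}\le\TV(\mu^{\otimes k},\nu^{\otimes k})\le\sqrt{2k}\,\HD(\mu,\nu).
\]
For any relabelling, $k=\lceil h^{-2}\rceil$ gives $1\lesssim\sqrt k\,\Delta_{\mathrm H}$, so $h\lesssim\Delta_{\mathrm H}$. Conversely, let $c$ be a small constant. We may assume $h^2\le c$, and take $k=\lfloor c/h^2\rfloor$. The TVD between the $k$-fold products is then small. The relabelling of Remark~\ref{rem:recipe} acts in the same way on every copy, and for it $1-e^{-k\Delta_{\mathrm H}^2}\le1/2$. Hence $\Delta_{\mathrm H}\lesssim h$.
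\end{proof}

\section{Distances between affine images of Student and Gamma distributions}\label{sec:examples}

For $p>0$ and $x\in\R^n$ let
\[
\Psi_p(x)=\begin{cases}
\sum_i|x_i|^p,&p\le1,\\[2pt]
\big(\sum_i|x_i|^p\big)^{1/p},&1<p<2,\\[2pt]
\big(\sum_ix_i^2\ln(e|x|/|x_i|)\big)^{1/2},&p=2,\\[2pt]
|x|,&p>2.
\end{cases}
\]
Put $\Psi_p^*=\Psi_p$ for $p\ne1$ and $\Psi_1^*=\Psi_1\ln(e+1/\Psi_1)$. In the next two theorems $A$ is invertible, and $D$, $N$ are the diagonal and off-diagonal parts of $AP$.

\begin{theorem}\label{thm:student}
Let $X$ have independent Student components with $\nu>0$ degrees of freedom. With constants depending only on $\nu$,
\[
\TV(X,AX+b)\asymp1\wedge\min_P\Big(\|D-I\|_F+|b|+\Psi^*_\nu(c(N))\Big),
\]
where $P$ runs over signed permutation matrices.
\end{theorem}

\begin{theorem}\label{thm:gamma}
Let $X$ have independent Gamma components with shape $\alpha>0$ and rate $1$. With constants depending only on $\alpha$,
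\[
\TV(X,AX+b)\asymp1\wedge\min_P\Big(\|D-I\|_F+\Psi_\alpha(b+N\E X)+\Psi_\alpha(r(N))\Big),
\]
where $P$ runs over permutation matrices.
\end{theorem}

\begin{remark}
Let $b=0$, $\nu=\alpha=p$ and $0<\varepsilon\le1/2$. If $A$ rotates $n/2$ disjoint coordinate planes by the angle $\varepsilon$, both distances are of order $1\wedge\varepsilon\sqrt n$ for $p>2$ and of order $1\wedge n\varepsilon^p$ for $p<1$. The Gaussian distance is zero.

Next let $1<p<2$ and $A=I+\varepsilon ue_1^\top$, where $u=(0,1,-1,1,\dots)$. The Student distance is of order $1\wedge\varepsilon\sqrt n$, and the Gamma distance is of order $1\wedge\varepsilon n^{1/p}$. Transposing $A$ exchanges the two answers.
\end{remark}

\section{Appendix}

We use twice the following consequence of Markov's inequality. If $\xi_i\ge0$, $a_i\ge0$ and $\PP\{\xi_i\ge a_i\}\ge1/4$ for all $i$, then $\sum_ia_i\mathbf 1\{\xi_i\ge a_i\}\ge\frac18\sum_ia_i$ with probability at least $1/8$. Thus, whatever the dependence between the $\xi_i$,
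\begin{equation}\label{eq:markov}
\E\Big(1\wedge\sum_i\xi_i\Big)\ge\frac1{64}\Big(1\wedge\sum_ia_i\Big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:level}}
(a) Work under $\mu$, and write $\E_{i-1}$ for expectation given $x_{<i}$. Let $w_i=1\wedge(q_i(x_i)/p_i(x_i)-1)$ and $\beta_i=-\E_{i-1}w_i=\int(q_i-2p_i)_+$. Since $|w_i|\le3|p_i-q_i|/(p_i+q_i)$, and this ratio $|p_i-q_i|/(p_i+q_i)$ exceeds $1/3$ where $q_i>2p_i$, for every $t\le1$ we have
\begin{equation}\label{eq:w}
\E_{i-1}(1\wedge w_i^2/t^2)\le9k_t(p_i,q_i),\qquad0\le\beta_i\le9k_t(p_i,q_i).
\end{equation}
Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\TV(\mu,\nu)\le\E\Big(1-\prod_i(1+w_i)\Big)_+\le\E\Big[1\wedge\Big(\Big|\sum_iw_i\Big|+2|w|\Big)\Big].
\]
The martingale differences $d_i=w_i+\beta_i$ are bounded by $2$. Davis's inequality~\cite{Davis} bounds the $L^1$ norm of a martingale by a constant times that of its square function. Applied to the martingale stopped when its square function first exceeds $1$, it gives $\E(1\wedge|\sum d_i|)\lesssim\E(1\wedge|d|)$. Hence
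\[
\TV(\mu,\nu)\lesssim\E\Big(1\wedge\sum_i\beta_i\Big)+\int_0^1\PP\{|w|\ge t\}\,dt .
\]
For adapted $\xi_i\ge0$, stopping just before $\sum\E_{i-1}\xi_i$ exceeds $1$ shows that $\PP\{\sum\xi_i\ge1\}\le2\E(1\wedge\sum\E_{i-1}\xi_i)$. Apply this to $\xi_i=1\wedge w_i^2/t^2$ and use~\eqref{eq:w}.

(b) For $\xi_i\in[0,1]$ we have $1-\prod(1-\xi_i)\asymp1\wedge\sum\xi_i$. So for independent $\xi_i$ we get $\E(1\wedge\sum\xi_i)\asymp1\wedge\sum\E\xi_i$. For independent $U_i$ it follows that
\begin{equation}\label{eq:level}
\int_0^11\wedge\sum_i\E(1\wedge U_i^2/t^2)\,dt\asymp\E\int_0^11\wedge\frac{|U|^2}{t^2}\,dt\asymp\E(1\wedge|U|).
\end{equation}
Let $U_i$ be the value of $(p_i-q_i)/(p_i+q_i)$ at a point with density $(p_i+q_i)/2$. Then $k_t(p_i,q_i)=2\E(1\wedge U_i^2/t^2)$, and~\cite[Theorem~1.1]{AKVZ} states that $\TV(\mu,\nu)\asymp1\wedge\E|U|$. With~\eqref{eq:level} this gives the lower bound.\qed

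\subsection{Proof of Lemma~\ref{lem:smooth}}
Let $\varepsilon=\sqrt{|u|}$ be small. Suppose first that $|a_j|\ge\varepsilon$ for some $j$. Shifting $Y_j$ alone bounds the distance by $\sum_{k\in\mathbb Z}\|f_{j,k}-f_{j,k}(\cdot-u/a_j)\|_{L^1}$, where $f_{j,k}=f_j\mathbf 1_{[k,k+1)}$. Since $|u/a_j|\le\varepsilon$, this tends to zero uniformly, by compactness.

Now let all $|a_j|<\varepsilon$. Order the coefficients by decreasing modulus and group them in consecutive pairs. Call a pair good if $|a_{2l}|\ge|a_{2l-1}|/2>0$. The leading coefficients of the other pairs, and of an unpaired last index, decay geometrically. These indices therefore carry at most $2\varepsilon^2$ of $\sum a_j^2$, and $\sum_{\text{good}}a_{2l-1}^2\ge1/4$.

By compactness there are $M,c>0$ such that for each $j$ some function $\bar f_j=M\wedge f_{j,k}$ has mass at least $c$. Up to translation, these functions form a precompact subset of $L^2$. For $1/2\le|\kappa|\le1$, the convolutions of $\bar f_j$ with $|\kappa|^{-1}\bar f_{j'}(\cdot/\kappa)$ are therefore equicontinuous. They have mass at least $c^2$ on an interval of length $2$. So each dominates a translate of $c'\psi$, where $c'>0$ is fixed and $\psi$ is a fixed density with finite Fisher information.

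Thus each good pair, independently and with probability $c'$, has prescribed integer parts and contributes $a_{2l-1}\zeta_l+\text{const}$ to $\ip aY$, where $\zeta_l\sim\psi$. Let $\sigma^2$ be the sum of $a_{2l-1}^2$ over the pairs for which this happens, and condition on everything except their $\zeta_l$. Shifting each $\zeta_l$ by $ua_{2l-1}/\sigma^2$ shifts $\ip aY$ by $u$. By tensorization of the Hellinger distance, this costs $\lesssim|u|/\sigma$. By Chebyshev's inequality, $\sigma^2\ge c'/8$ outside an event of probability $\lesssim\sum a_j^4\le\varepsilon^2$. The distance is therefore $\lesssim|u|$.\qed

\subsection{Proof of Lemma~\ref{lem:shift}}
(a) Let $r=r(K)$, $V=KZ-m$, and
\[
\bar h_{i,t}=\max_{|u|\le r_i}h_{i,t}(u),\qquad J(r)=\int_0^11\wedge\sum_i\bar h_{i,t}^2\,dt .
\]
By~\eqref{eq:tau}, $R(r)\lesssim J(r)$. Choose an integer $l$ with $\omega(1/l)\le1/2$. By subadditivity there is $u$ with $|u|\le r_i/l$ and $h_{i,t}(u)\ge\bar h_{i,t}/l$. The set $B=\{h_{i,t}<\bar h_{i,t}/(2l)\}$ is then disjoint from $B+u$. Lemma~\ref{lem:smooth} gives $2\PP\{V_i\in B\}\le3/2$. By~\eqref{eq:markov} and~\eqref{eq:tau}, $J(r)\lesssim\E\tau(V)$. This proves (a). Taking $K=\operatorname{diag}(r)$, $m=0$ and $Z$ uniform on $[-1,1]^n$ also shows that $J(r)\asymp R(r)$ for all $r$.

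(b) In (b) and (c) we may assume that $R=R(r)$ is small and positive, and ignore coordinates with $r_i=0$. Let $\bar k_{i,t}=\sup_{|u|\le r_i}k_t(f_i,f_i(\cdot-u))$. This is nonincreasing in $t$, while $t^2\bar k_{i,t}$ is nondecreasing. Put
\[
\lambda=2\int_0^11\wedge\sum_i\bar k_{i,t}\,dt\asymp R,\qquad w_i=\bar k_{i,\lambda}+\frac1\lambda\int_\lambda^1\bar k_{i,t}\,dt .
\]
Monotonicity gives $\sum_i\bar k_{i,t}\le1/2$ for $t\ge\lambda$, and so $\sum w_i\le1$. Define
\[
Q(v)=\sum_{i:\,v_i\ne0}w_i\,(1+v_i^2/r_i^2).
\]
Since $h_{i,t}(v_i)\le\lceil|v_i|/r_i\rceil\bar h_{i,t}$, formula~\eqref{eq:tau} gives
\begin{equation}\label{eq:dom}
\tau(v)\lesssim\int_0^\lambda1\wedge\frac{\lambda^2Q(v)}{t^2}\,dt+\lambda Q(v)\lesssim R\,\big(\sqrt{Q(v)}+Q(v)\big).
\end{equation}
Part (b) follows because $\E Q(V)\le2$.

(c) Let $\Lambda(v)$ be the quantity of Lemma~\ref{lem:lin} for the laws of $Y$ and $Y+v$. It is subadditive over vectors with disjoint supports. It equals $2\tau(v)$ if $v$ has one nonzero coordinate, and it is $\lesssim\tau(v)$ if $\tau(v)$ is small. By merging greedily, split the support of $v$ into at most $2Q(v)+1$ groups, each of which is a singleton or contributes at most $1$ to $Q(v)$. Applying~\eqref{eq:dom} to each group gives
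\begin{equation}\label{eq:Lambda}
\Lambda(v)\lesssim R\,(1+Q(v)).
\end{equation}

Let $V=K(Y_T-\E[Y_T\mid\lfloor Y_T\rfloor])$, so that $\E V_i^4\le3r_i^4$. It suffices to bound the expected distance between $Y_S+V$ and $Y_S+V+u$ given $\lfloor Y_T\rfloor$. Given $\lfloor Y_T\rfloor$, construct pairs $(V_i^*,V_i^{**})$, independent of each other and of $Y_S$, such that both entries have the conditional law of $V_i$ and $\PP\{V_i^*\ne V_i^{**}+u_i\}$ is minimal. By Lemma~\ref{lem:smooth}, the unconditional probability of this event is at most $\omega(\eta)$.

For a shift $v$, the term $F'(0)$ of Lemma~\ref{lem:lin} is a sum in which each summand depends on a single $v_i$. Its conditional mean is therefore the same for $V$ and $V^*$, and the same for $V+u$ and $V^{**}+u$. All four vectors have $\E Q^2\lesssim1$. By Lemma~\ref{lem:lin} and~\eqref{eq:Lambda}, replacing $V$ by $V^*$ and $V+u$ by $V^{**}+u$ costs $\lesssim R^2$. The remaining distance is at most $\E\tau(V^*-V^{**}-u)$. By Cauchy--Schwarz, $\E Q(V^*-V^{**}-u)\lesssim\omega(\eta)^{1/2}$, and~\eqref{eq:dom} completes the proof.\qed

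\subsection{Proof of Lemma~\ref{lem:cut}}
(a) Given $i\in S$, the two terms in $(Ny)_i=(NP_Sy)_i+(NP_Ty)_i$ have the same law, because $N_{ii}=0$. So $h_{i,t}((P_SNP_Ty)_i)\ge\frac12h_{i,t}((Ny)_i)$ with probability at least $1/4$. Apply~\eqref{eq:markov} and~\eqref{eq:tau}.

(b) Fix $t$. For $1\le k\le n+1$ let $Y^{(k)}=(Y'_{<k},Y_{\ge k})$ and $V^{(k)}=NY^{(k)}-m$. These vectors $V^{(k)}$ have a common law, and their successive increments are independent. Put $\epsilon=\E(1\wedge[V^{(1)}]_t^2)$. Then $\PP\{[V^{(k)}-V^{(l)}]_t>2\}\le2\epsilon$. If $\epsilon\le1/4$, Ottaviani's maximal inequality, whose proof uses only the triangle inequality, gives
\[
\PP\{\max_k[V^{(k)}-V^{(1)}]_t>4\}\le4\epsilon .
\]
Hence $\PP\{\max_k[V^{(k)}]_t>5\}\le5\epsilon$, which is trivially true for $\epsilon>1/4$ as well. Now $(L(Y'-Y))_i=V_i^{(i)}-V_i^{(1)}$. Using the common law of the $V^{(k)}$, we obtain
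\[
\E\big(1\wedge[L(Y-Y')]_t^2\big)\le5\epsilon+4\sum_i\E\big[h_{i,t}(V^{(1)}_i)^2;\,[V^{(1)}]_t\le5\big]\le105\,\epsilon .
\]
Integrate over $t$, and take for $\ell$ a suitable value of $LY'$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}
Let $\varepsilon=\E\tau(NY-m)$, which we may assume small. By Lemmas~\ref{lem:shift}(a) and~\ref{lem:test}, $R(r(N))\lesssim\varepsilon$ and $\|N\|_F\le1/10$. For a map $g$ let $d(g)=\TV(g(Y),Y)$. This is subadditive under composition. We must bound $d(g)$ for $g(y)=y+Ny-m$.

Split $N=L+U$ into its lower and upper triangular parts. Take $\ell$ from Lemma~\ref{lem:cut}(b) and put $u=m-\ell$. Then $\E\tau(LY-\ell)+\E\tau(UY-u)\lesssim\varepsilon$. Let $g_L(y)=y+Ly-\ell$ and $g_U(y)=y+Uy-u$. The vector $g_L^{-1}(Y)$ has successive conditional densities $f_i(\cdot+(Ly-\ell)_i)$. By Proposition~\ref{prop:level}(a) and~\eqref{eq:tau},
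\[
d(g_L)=\TV(Y,g_L^{-1}(Y))\lesssim\E\tau(LY-\ell)\lesssim\varepsilon .
\]
Reversing the order of the coordinates gives $d(g_U)\lesssim\varepsilon$. Next put
\[
M=L(I+L)^{-1},\qquad\phi(z)=(I+U)^{-1}(Uz-u),\qquad g_0(z)=z-M\phi(z).
\]
Since $\phi(g_U(y))=Uy-u$, we have $g=g_L\circ g_0\circ g_U$. It remains to bound $d(g_0)$.

Let $\Phi=(I+U)^{-1}U$ and $M_1=M(I-\Phi M)^{-1}$, so that $M_1-M-M\Phi M_1=0$. Apply to $(Y,G)$, in this order, the three shears
\[
(z,w)\mapsto(z+M_1w,w),\qquad(z,w)\mapsto(z,w+\phi(z)),\qquad(z,w)\mapsto(z-Mw,w).
\]
The first component of the result is $g_0(Y)$. Adding the distances by which the three shears move the law of $(Y,G)$, we get
\[
d(g_0)\le\E\tau(M_1G)+\E(1\wedge|\phi(Y)|)+\E\tau(MG).
\]
The row norms of $M$ and $M_1$ are at most twice those of $N$, so the outer terms are $\lesssim\varepsilon$ by Lemma~\ref{lem:shift}(b). The middle term is $\lesssim\E(1\wedge|UY-u|)\lesssim\varepsilon$ by Lemma~\ref{lem:test}.\qed

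\subsection{Proof of Proposition~\ref{prop:columns}}\label{sec:columns}
Replace $X$ and $Y$ by $(X-X')/\sqrt2$ and $(Y-Y')/\sqrt2$. This removes $b$, at most doubles $\delta$, and preserves the normal components. By Cram\'er's theorem, a sum of independent variables is Gaussian only if the summands are. So the other densities again lie in a compact set without Gaussian members. We may therefore assume that $X,Y$ are symmetric and $\TV(X,AY)\le\delta$, and we must bound $\E(1\wedge|NY|)$. We begin with a local statement about two blocks.

\begin{lemma}\label{lem:blocks}
Let the components of $X_S$ be non-Gaussian. Put $v=KX_T$, $w=LX_S$ and $(Z_S,Z_T)=(X_S+v,X_T+w)$. Suppose that $(Z_S,Z_T)$ is $\delta$-close to $(-Z_S,Z_T)$. If $\lambda=\E(1\wedge|v|)+\E(1\wedge|w|)$ is small, then $\lambda\lesssim\delta$.
\end{lemma}

\begin{proof}
Assume $\lambda>0$. By Lemma~\ref{lem:shift}(a), $\|K\|_F+\|L\|_F\lesssim\lambda$. Since $Z$ is symmetric, $|\E F(Z)|\le\delta\sup|F|$ whenever $F$ is odd in $z_S$ or odd in $z_T$. We use two such tests.
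\smallskip

\emph{Large values.} We first show that
\begin{equation}\label{eq:q}
q:=\E(1\wedge|v|^2)+\E(1\wedge|w|^2)\lesssim\delta+\lambda^{3/2}.
\end{equation}
Take
\[
F(z)=\tanh\frac{\ip{\tanh z_S}{Kz_T}}{1+|Kz_T|+|Lz_S|},\qquad W_0=\frac{\ip{\tanh(X_S+v)}{v}}{1+|v|}.
\]
Lemma~\ref{lem:test}, applied given $X_T$, yields $\E\tanh W_0\gtrsim\E(1\wedge|v|^2)$. Since $KZ_T=v+Kw$ and $LZ_S=w+Lv$, the denominator in $F(Z)$ equals $(1+|v|+|w|)(1+O(\lambda))$. So $F(Z)=\tanh(\kappa W_0+W_1)$, where $0\le\kappa\le2$ and
\[
|\kappa-1|\lesssim\lambda+1\wedge|w|,\qquad|W_1|\lesssim|K^\top\tanh X_S|\,(1\wedge|w|)+\lambda\,(|v|\wedge|w|).
\]
It follows that $|F(Z)-\tanh W_0|\lesssim|\kappa-1|(1\wedge|W_0|)+1\wedge|W_1|$. We have $\E[1\wedge W_0^2\mid X_T]\lesssim1\wedge|v|^2$ and $\E(1\wedge|w|^2)\le\lambda$. By Cauchy--Schwarz given $X_T$, the first error term has mean $\lesssim\lambda^{3/2}$. By Cauchy--Schwarz and the independence of $v$ and $w$, the second has mean
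\[
\lesssim\|K\|_F\sqrt\lambda+\lambda^2+\PP\{|v|>1\}\,\PP\{|w|>1\}\lesssim\lambda^{3/2}.
\]
This bounds the first half of $q$. Exchanging the blocks proves~\eqref{eq:q}.
\smallskip

\emph{Small values.} Let $X_i$ have a non-Gaussian density $f$. The functionals $\varphi\mapsto\E\varphi'(X_i)$ and $\varphi\mapsto\E X_i\varphi(X_i)$ are linearly independent on odd functions in $C_c^\infty$. Indeed, both vanish on even functions, so a linear relation would give $c_1f'+c_2xf=0$ in the sense of distributions, and $f$ would be Gaussian. Both functionals are continuous in $f\in L^1$. By a finite covering argument there are odd functions $\varphi_i$, with uniformly bounded supports and $C^2$ norms, such that
\[
\E\varphi_i'(X_i)=1\quad\text{for all }i,\qquad\E X_i\varphi_i(X_i)=0\quad\text{for }i\in S .
\]
Let $\varphi$ act coordinatewise, and for $t\in[0,1]$ put
\[
g=g_1/g_2,\qquad g_1(t)=\ip{\varphi(X_S+tv)}{v+tKw},\qquad g_2(t)=(\lambda^2+|v+tKw|^2)^{1/2}.
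\]
Then $g(1)$ is a function of $Z$ which is odd in $Z_S$. Write
\[
m=|v|+|w|,\qquad\Gamma=1+|g(0)|+|K^\top\varphi(X_S)|/\lambda .
\]
We have $|Kw|\lesssim\lambda m$. If $m\le1$, differentiation gives
\[
|g_2'|\lesssim mg_2,\qquad|g_2''|\lesssim m^2g_2,\qquad|g_1'|\lesssim\Gamma mg_2,\qquad|g_1''|\lesssim m^2g_2 ,
\]
and hence $|g|\lesssim\Gamma$, $|g'|\lesssim\Gamma m$ and $|g''|\lesssim\Gamma m^2$ on $[0,1]$. For $0<s\le1$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
\Big|\frac{\sin sg(1)-\sin sg(0)}s-g'(0)\Big|\lesssim s^2\Gamma^3m+\frac{\Gamma^2m^2}s .
\end{equation}
Here
\begin{equation}\label{eq:first}
g'(0)=\sum_{i\in S}\frac{\varphi_i'(X_i)v_i^2}{g_2(0)}+\ip{\varphi(X_S)}{JKLX_S},\qquad J=\frac1{g_2(0)}\Big(I-\frac{vv^\top}{g_2(0)^2}\Big).
\end{equation}
This formula shows that $|g'(0)|\lesssim\Gamma m$ for all $m$, so~\eqref{eq:taylor} also holds for $m>1$.

Let $\rho^2=\sum_{i\in S}c_i(L)^2X_i^2$ and $\Omega=\{|v|\le1,\ \rho\le1\}$. Let $\E_*$ denote expectation over the signs of the components of $X_S$ only. The Khintchine--Kahane and Paley--Zygmund inequalities give, for $p=1,2$,
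\[
\E_*\Gamma^6\lesssim1,\qquad\E_*|w|^4\lesssim\rho^4,\qquad1\wedge\rho^p\lesssim\E_*(1\wedge|w|^p).
\]
Therefore $\E[\Gamma^3m;\Omega]\lesssim\lambda$, $\E[\Gamma^2m^2;\Omega]\lesssim q$ and $\PP(\Omega^c)\lesssim q\le\lambda$. Also $\E[\sin sg(0);\Omega]=0$ by symmetry. Integrating~\eqref{eq:taylor} over $\Omega$ gives
\[
\E[g'(0);\Omega]\lesssim(\delta+q)/s+s^2\lambda .
\]

We evaluate the left side from~\eqref{eq:first}, given $X_T$. First, $\E[\varphi_i'(X_i);\rho\le1]\ge1/2$. Second, $\{\rho\le1\}$ does not depend on the signs, so only the diagonal of $JKL$ contributes. Its entries have weights $\E X_i\varphi_i(X_i)+O(\lambda)$, and $\sum_i|(JKL)_{ii}|\le\|K\|_F\|L\|_F/\lambda$. For $i\in S$ the weights are $O(\lambda)$. Hence
\[
\mu_v:=\E\Big[\frac{|v|^2}{(\lambda^2+|v|^2)^{1/2}};\,|v|\le1\Big]\lesssim\frac{\delta+q}s+s^2\lambda+\lambda^2 .
\]
With the blocks exchanged the weights are $O(1)$. So $\mu_w$, defined in the same way, obeys the same bound with the extra term $\|K\|_F\lesssim\E(1\wedge|v|)$. Finally, Cauchy--Schwarz gives $\E(1\wedge|v|)\le q+\sqrt{2\lambda\mu_v}$, and likewise for $w$.

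Suppose that $\sqrt\lambda\le s^3$ and $\delta\le s^3\lambda$. Then~\eqref{eq:q} gives $q\lesssim s^3\lambda$. We obtain in turn $\mu_v\lesssim s^2\lambda$, $\E(1\wedge|v|)\lesssim s\lambda$, $\mu_w\lesssim s\lambda$ and $\E(1\wedge|w|)\lesssim\sqrt s\,\lambda$. Thus $\lambda\lesssim\sqrt s\,\lambda$, which is false for a small constant $s$. So $\lambda\le s^6$ implies $\lambda\le s^{-3}\delta$.
\end{proof}

We return to the proposition. Let $\mathcal C(H)=\E(1\wedge|HX|)$. This is subadditive, and $1\wedge\|H\|_F\lesssim\mathcal C(H)$ by Lemma~\ref{lem:shift}(a).
\smallskip

\emph{Step 1: one component.} Let $Y_j$ be non-Gaussian. Let $a$ be the $j$th column of $A$, let $\beta^\top$ be the $j$th row of $A^{-1}$, and put $\Pi_j=a\beta^\top$. We claim that there is a non-Gaussian component $X_i$ with
\begin{equation}\label{eq:one}
|a_i|\asymp1,\qquad|a-a_ie_i|=o(1),\qquad\mathcal C(\Pi_j-e_ie_i^\top)=o(1),
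\end{equation}
uniformly as $\delta\to0$. It suffices to argue along an arbitrary sequence of instances with $\delta\to0$, passing to subsequences when needed.

Let $W=\ip\beta X$. The pair $(W,X-aW)$ is $\delta$-close to the independent pair $(Y_j,AY-aY_j)$. Lemmas~\ref{lem:smooth} and~\ref{lem:test} give
\[
1\wedge t|a|\lesssim\tau_X(ta)\le2\delta+\omega(t),\qquad1\lesssim\TV(Y_j,Y_j+1)\le2\delta+\omega(1/|\beta|).
\]
Hence $|a|,|\beta|\lesssim1$. For any index set $B$ put $W_1=\sum_{i\in B}\beta_iX_i$, $W_2=W-W_1$ and $\sigma=\sum_{i\in B}a_i\beta_i$. The numbers $\sigma$ are bounded. The variables $W_1,W_2$ are tight, being independent symmetric summands of the tight variable $W$. In any subsequential limit, $W_1+W_2$ has a non-Gaussian density and is independent of the limit of
\[
\sum_{i\in B}\beta_i(X-aW)_i=(1-\sigma)W_1-\sigma W_2 .
\]
By the Darmois--Skitovich theorem~\cite[Chapter~3]{KLR}, if two linear forms in independent variables are independent, then every variable entering both is Gaussian, possibly degenerate. So the limit of $\sigma$ is $0$ or $1$.

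Thus all subset sums of the numbers $a_i\beta_i$ are within $o(1)$ of $\{0,1\}$. Their total is $1$. Looking at the partial sums, we find $i$ with $a_i\beta_i=1+o(1)$, and then $|a_i|\asymp|\beta_i|\asymp1$. Take $B=\{i\}$. In the limit $W_1+W_2$ is independent of $W_2$. Evaluating their joint characteristic function at $(t,-t)$ shows that $|\E e^{\mathrm itW_2}|=1$ for small $t$, so $W_2=0$ by symmetry. Hence $W-\beta_iX_i\to0$ in probability. In particular, $X_i$ is eventually non-Gaussian.

Suppose that $\hat a=a-a_ie_i$ stays away from zero. The function $\Theta(x)=\tanh\ip{\hat a/|\hat a|}{\tanh x}$ is $1$-Lipschitz and does not depend on $x_i$. By approximate independence and symmetry, $\E[\tanh(W)\,\Theta(X-aW)]\to0$. Replacing $W$ by $\beta_iX_i$ changes this expectation by $o(1)$. After the replacement, Lemma~\ref{lem:test}, applied given $X_i$, bounds it above by a negative constant. This contradiction shows that $\hat a\to0$. Finally, $\Pi_jX-X_ie_i=\hat aW+(a_iW-X_i)e_i$ tends to zero in probability, which proves~\eqref{eq:one}.

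Since $\Pi_j\Pi_k=0$ for $j\ne k$, different $j$ get different $i$. Exchanging $X$ and $Y$ shows that they have equally many non-Gaussian components. After a permutation we may assume that $i=j$. Let $\mathcal N$ be the set of non-Gaussian indices and $\mathcal G$ its complement.
\smallskip

\emph{Step 2: all non-Gaussian components.} For $S\subset\mathcal N$ let $\Pi=AP_SA^{-1}=\sum_{j\in S}\Pi_j$ and $H=H^S=\Pi-P_S$. We claim that for a small constant $\varepsilon$,
\begin{equation}\label{eq:gap}
\mathcal C(H)\le2\varepsilon\quad\Longrightarrow\quad\mathcal C(H)\lesssim\delta .
\end{equation}
Under the hypothesis, $\|H\|\le1/2$. Put $K=(I+H_{SS})^{-1}H_{ST}$ and $L=-(I-H_{TT})^{-1}H_{TS}$. Then
\[
X_S+KX_T=(I+H_{SS})^{-1}(\Pi X)_S,\qquad X_T+LX_S=(I-H_{TT})^{-1}(X-\Pi X)_T .
\]
The pair $(\Pi X,X-\Pi X)$ is $\delta$-close to $(AP_SY,AP_TY)$, whose law does not change when the sign of its first entry is reversed. So the closeness assumption of Lemma~\ref{lem:blocks} holds with $2\delta$. By symmetry of $X$ we have $\mathcal C(HP_S),\mathcal C(HP_T)\le2\mathcal C(H)$. Thus $\lambda\lesssim\varepsilon$ in that lemma, and we conclude that $\lambda\lesssim\delta$.

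The identity $\Pi^2=\Pi$ gives $P_SHP_S=-P_SH^2P_S$ and $P_THP_T=P_TH^2P_T$. Hence $|HP_Sx|\le|H_{TS}x_S|+\frac12|HP_Sx|$, and so $|HP_Sx|\le3|Lx_S|$. Similarly $|HP_Tx|\le3|Kx_T|$. Therefore $\mathcal C(H)\le3\lambda$, which proves~\eqref{eq:gap}.

For small $\delta$, the conclusion of~\eqref{eq:gap} gives $\mathcal C(H)\le\varepsilon$. By~\eqref{eq:one}, adding one index to $S$ increases $\mathcal C(H^S)$ by at most $\varepsilon$. Induction from $S=\emptyset$ now shows that $\mathcal C(H^S)\lesssim\delta$ for every $S\subset\mathcal N$. Since $HA=P_TAP_S-P_SAP_T$ and $AY$ is $\delta$-close to $X$,
\[
\E(1\wedge|A_{TS}Y_S|)+\E(1\wedge|A_{ST}Y_T|)\lesssim\delta\qquad\text{for all }S\subset\mathcal N .
\]
Taking $S=\mathcal N$ gives the required bound for the blocks $A_{\mathcal{GN}}$ and $A_{\mathcal{NG}}$. By subtraction it holds for $A_{S,\mathcal N\setminus S}$. By Lemma~\ref{lem:cut}(a) it then holds for the off-diagonal part of $A_{\mathcal{NN}}$.
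\smallskip

\emph{Step 3: the normal components.} The standard normal vector $X_{\mathcal G}$ is $\delta$-close to $A_{\mathcal{GG}}Y_{\mathcal G}+V$, where $V=A_{\mathcal{GN}}Y_{\mathcal N}$ is independent of $Y_{\mathcal G}$ and $\E(1\wedge|V|)\lesssim\delta$. Comparing characteristic functions at unit vectors shows that the singular values of $A_{\mathcal{GG}}$ lie in $[1/2,2]$. So dropping $V$ costs $\lesssim\delta$. By~\cite[Theorem~1.1]{DMR}, the TVD between centered normal laws with covariances $I$ and $\Sigma$ is of order $1\wedge\|\Sigma-I\|_F$. Hence $\|A_{\mathcal{GG}}A_{\mathcal{GG}}^\top-I\|_F\lesssim\delta$. An orthogonal transformation of $Y_{\mathcal G}$ makes $A_{\mathcal{GG}}$ symmetric and positive definite without changing $A_{\mathcal{NG}}Y_{\mathcal G}$. Then $\|A_{\mathcal{GG}}-I\|_F\lesssim\delta$. This controls the last block of $N$ and the remaining diagonal entries.\qed

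\subsection{Proof of Proposition~\ref{prop:rows}}\label{sec:rows}
We may assume that $\delta$ is small. Choose $m$ with $\E(1\wedge|NY-m|)\le\delta$. Put $A=I+N$, $r=r(N)$ and $r_S=P_Sr$. By Lemma~\ref{lem:shift}(a), $|r|=\|N\|_F\lesssim\delta$, so $|r|\le1/10$. For any $S$ let $K=A_{SS}^{-1}N_{ST}$. Then
\[
(AY)_S=A_{SS}(Y_S+KY_T),\qquad K=N_{ST}-N_{SS}K,\qquad\|K\|\le1/9 .
\]
In particular $r_i(K)\le2r_i$.

Call $S$ \emph{sparse} if $\sum_{j\in S}N_{ij}^2\le r_i^2/2$ for every $i\in S$. In that case also $r_i(K)\ge r_i/2$ for $i\in S$. Subsets of sparse sets are sparse. Moreover, four sparse sets cover $\{1,\dots,n\}$. To see this, colour the indices with two colours in increasing order, giving $i$ a colour that carries at most half of $\sum_{j<i}N_{ij}^2$. Do the same in decreasing order, and intersect the colour classes.
\smallskip

\emph{Step 1: observing $Y_T$ through noise.} For every $S$ and $0<\eta\le1$ we show that
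\begin{equation}\label{eq:noise}
\E\tau_Y(K(Y_T-Y_T'))\lesssim\varepsilon:=\delta/\eta+R_Y(\eta r_S).
\end{equation}
Let $W=Y_T+\eta G$. The independent pair $(A_{SS}^{-1}X_S,\,X_T-m_T+\eta G)$ is $\delta$-close to
\[
\big(Y_S+KY_T,\;W+(NY-m)_T\big).
\]
Conditioning on $Y$, we may drop $(NY-m)_T$ at a cost of at most $\delta/\eta$. Next write $KY_T=KW-\eta KG$. Conditioning on $(Y_T,G)$, we may drop $\eta KG$ at the cost $\E\tau_Y(\eta KG)$, which is $\lesssim R_Y(\eta r_S)$ by Lemma~\ref{lem:shift}(b). Thus $(Y_S+KW,W)$ is $O(\varepsilon)$-close to an independent pair. The conditional law of its first entry given $W$ is therefore $O(\varepsilon)$-close, on average, to a fixed law. By the triangle inequality, $\E\tau_Y(K(W-W'))\lesssim\varepsilon$. Removing the two normal terms gives~\eqref{eq:noise}.
\smallskip

\emph{Step 2: fine scales.} Let $S$ be sparse, $\eta\le1/4$ and $x=R_Y(r_S)$. For rough densities $R_Y(\eta r_S)$ need not be much smaller than $x$. However, $X_S$ is close to a vector that has been smoothed by $KY_T$, and we use this to prove
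\begin{equation}\label{eq:fine}
R_Y(\eta r_S)\lesssim\delta+x^2+\omega(4\eta)^{1/4}x .
\end{equation}
Let $B=A^{-1}=I-NB$. If $M$ is either $A_{SS}$ or $B_{SS}$, then the $i$th row of $M-I$ has norm at most $\frac{10}9r_i$. Let $v$ be supported on $S$ with $|v_i|\le\eta r_i$. Then $u=M^{-1}v$ satisfies $u=v-(M-I)u$, and so $|u_i|\le2\eta r_i$.

Since $Y_S$ is $\delta$-close to $B_{SS}X_S+B_{ST}X_T$, we have $\tau_Y(v)\le2\delta+\tau_X(B_{SS}^{-1}v)$. Hence
\[
R_Y(\eta r_S)\le2\delta+2R_X(\eta r_S).
\]
Since $X_S$ is $\delta$-close to $A_{SS}(Y_S+KY_T)$, we also have
\[
\tau_X(v)\le2\delta+\TV\big(Y_S+KY_T,\;Y_S+KY_T+A_{SS}^{-1}v\big).
\]
The coordinates of the last shift are at most $4\eta\,r_i(K)$ in modulus. Lemma~\ref{lem:shift}(c) now gives~\eqref{eq:fine}.
\smallskip

\emph{Step 3: conclusion.} For sparse $S$, Lemma~\ref{lem:shift}(a) bounds $x$ by a constant times the left side of~\eqref{eq:noise}. With~\eqref{eq:fine} we get
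\[
x\lesssim\delta/\eta+x^2+\omega(4\eta)^{1/4}x .
\]
Fix $\eta$ so small that the last term can be absorbed. Then $x\le C(\delta+x^2)$, so either $x\le2C\delta$ or $x\ge1/(2C)$. Adding one index to $S$ increases $x$ by at most $\omega(|r|)$, which is small. Starting from the empty set, we conclude that $x\le2C\delta$ for every sparse $S$. The covering by four sparse sets gives $R_Y(r)\lesssim\delta$.

Now let $S$ be arbitrary and $v=K(Y_T-Y_T')$. By~\eqref{eq:noise} with $\eta=1$, $\E\tau_Y(v)\lesssim\delta$. We have $N_{ST}(Y_T-Y'_T)=v+N_{SS}v$. If $|v|\le1$, then $\tau_Y(N_{SS}v)\le R_Y(r)$. If $|v|>1$, then $\tau_Y(N_{SS}v)\le1\lesssim\tau_Y(v)$ by Lemma~\ref{lem:test}. Hence $\E\tau_Y(P_SNP_T(Y-Y'))\lesssim\delta$ for all $S$, and Lemma~\ref{lem:cut}(a) completes the proof.\qed

\subsection{Proof of Theorems~\ref{thm:student} and~\ref{thm:gamma}}
We start with two computations common to both cases. The first is that for positive diagonal $D$,
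\begin{equation}\label{eq:scale}
\TV(X,DX+v)\asymp(1\wedge\|D-I\|_F)+\tau_X(v).
\end{equation}
Both scale families have finite Fisher information, so tensorization of the Hellinger distance gives $\TV(X,DX)\lesssim1\wedge\|D-I\|_F$. Next let $\tilde X=X-X'$. Lemma~\ref{lem:test}, applied to the tame vector $(\ln|\tilde X_i|)_i$, gives
\[
2\TV(X,DX+v)\ge\TV(\tilde X,D\tilde X)\gtrsim1\wedge\|D-I\|_F .
\]
Since $|\TV(X,DX+v)-\tau_X(v)|\le\TV(X,DX)$, this proves~\eqref{eq:scale}.

For the second, suppose that $\PP\{|\xi|>y\}\asymp y^{-p}$ for $y\ge1$, and let $\chi(y)=\E(1\wedge y^2\xi^2)$. We claim that
\begin{equation}\label{eq:power}
\int_0^11\wedge\sum_i\chi(x_i/t)\,dt\asymp1\wedge\Psi_p^*(x).
\end{equation}
For $p\ne2$ we have $\chi(y)\asymp1\wedge|y|^{p\wedge2}$, and~\eqref{eq:power} follows by direct integration. For $p=2$ we have $\chi(y)\asymp y^2\ln(e/|y|)$ when $|y|\le1$. Put $\mu=\Psi_2(x)\ge|x|$. For $t\ge\mu$,
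\[
\sum_i\chi(x_i/t)\asymp\frac{\mu^2+|x|^2\ln(t/|x|)}{t^2}\lesssim\frac{\mu^2\ln(et/\mu)}{t^2}.
\]
The sum is nonincreasing in $t$ and is $\gtrsim1$ at $t=\mu$. This gives~\eqref{eq:power}.
\smallskip

\emph{Student components.} Changing the signs of columns does not affect $\Delta$, so we may take $D\ge0$. A zero diagonal entry makes both $\Delta$ and the truncated formula equal to $1$. Finite Fisher information and Lemma~\ref{lem:test} give $\tau_X(v)\asymp1\wedge|v|$. By~\eqref{eq:scale} and the symmetry of $NX$,
\[
\Delta\asymp(1\wedge\|D-I\|_F)+(1\wedge|b|)+\E(1\wedge|NX|).
\]
Condition on the moduli $|X_j|$. By the Jensen and Paley--Zygmund inequalities, the last term is of order $\E\big(1\wedge(\sum_jc_j(N)^2X_j^2)^{1/2}\big)$. By~\eqref{eq:level} and~\eqref{eq:power}, this is of order $1\wedge\Psi_\nu^*(c(N))$. Theorem~\ref{thm:student} now follows from Theorem~\ref{thm:main}.
\smallskip

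\emph{Gamma components.} If some $D_{ii}\le0$, then $\|D-I\|_F\ge1$ and $\Delta\gtrsim1$. Indeed, otherwise compactness would give $d<0$ and $v$ such that $dX_1+v$ has the law of $X_1$, which the supports rule out. For positive $D$, Corollary~\ref{cor:var} and~\eqref{eq:scale} give
\[
\Delta\asymp(1\wedge\|D-I\|_F)+\tau_X(b+N\E X)+R_X(r(N)).
\]
It remains to compute $\tau_X$ and $R_X$. Let $f$ be the Gamma density, $u>0$ small and $k=k_t(f,f(\cdot-u))$. The interval $(0,2u)$ contributes $\asymp u^\alpha$ to $k$. For $y>2u$ the two densities are comparable, and
\[
\ln\frac{f(y-u)}{f(y)}=u+(\alpha-1)\ln(1-u/y).
\]
If $\alpha=1$, this gives $k\asymp(1\wedge u)+(1\wedge u^2/t^2)$. If $\alpha\ne1$, the modulus of the logarithm is $\lesssim u(1+1/y)$, and it is $\gtrsim u/y$ for $y<|\alpha-1|/2$. Hence $k\asymp\chi(u/t)$ with $\xi=1+1/X_1$, whose tail index is $\alpha$. Both estimates remain true for $u$ bounded away from zero, where all the quantities are of order $1$. They are monotone in $u$, so $R_X(r)\asymp\tau_X(r)$. By~\eqref{eq:tau}, together with~\eqref{eq:power} if $\alpha\ne1$ and direct integration if $\alpha=1$, we get $\tau_X(v)\asymp1\wedge\Psi_\alpha(v)$. Theorem~\ref{thm:gamma} follows from Theorem~\ref{thm:main}.\qed

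\end{document}
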